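\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algpseudocode,enumitem,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\calS{\mathcal{S}}
\def\calG{\mathcal{G}}
\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\mathbf{e}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\tr}{tr}

\title{The Computational Price of Ambiguity:\\ Optimal Convergence Rates for Every Ambiguity Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust decisions are commonly computed by repeatedly finding a worst-case distribution and differentiating the expected loss under it. We determine how the best dimension-free convergence rate of such methods depends on the ambiguity set, for smooth convex losses and an arbitrary, possibly nonconvex, set. First, the optimal error after $T$ steps is $(\theta+o(1))GR/\sqrt T$, where $G$ bounds the gradients, $R$ is the radius of the domain, and $\theta$ is the weight of an unrestricted stress component hidden in the set. Hence a coherent risk measure can be minimized at a faster rate than a generic nonsmooth function if and only if it has the Lebesgue property. Second, the faster rates are given by the Weyl numbers of the set. If these are of order $n^{-s}$, the optimal rate over the set and its subsets is $T^{-\min\{2,\,s+1/2\}}$, with no logarithmic gap. For a mixture of a known regime and an ambiguous one, the rate is $T^{-1/2}$ with a Wasserstein ball, $T^{-1/2}/\log T$ with a Kullback--Leibler ball, and $1/T$ with a $\chi^2$ ball.
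\end{abstract}

\section{Introduction}

An insurer that selects an asset portfolio under model uncertainty often works in a loop. A candidate portfolio is proposed, a risk engine searches the plausible models for the one under which it does worst, and the sensitivities under that model are used to propose the next candidate. Each pass is a full valuation, so the cost of the exercise is the number of passes. The set of plausible models is chosen beforehand, on statistical and business grounds. This paper determines how that choice affects the number of passes.

In mathematical terms, the task is the Distributionally Robust Optimization (DRO) problem
\begin{equation}\tag{Opt}\label{opt}
\min_{x\in X}J(x),\qquad J(x):=\sup_{P\in\calS}\E_P\,\ell(x,\xi),
\end{equation}
where the loss $\ell$ is smooth and convex in $x$, and $\calS$ is the ambiguity set. A pass of the loop is a call to a \emph{worst-case oracle}, as in the cutting-set method of \citet{MB}. Since $J$ is convex and Lipschitz, projected subgradient descent has error $O(1/\sqrt T)$ after $T$ calls, whatever the set and the dimension. The question is when one can do better, and by how much.

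Our starting point is \citet{SW}. In the spirit of \citet{Huber} and \citet{TY}, they study partial ambiguity of the form
\begin{equation}\label{mix}
\calS=\{(1-q)P_N+qP_S:\ |q-q_0|\le\varepsilon,\ P_S\in\mathbb B(P_{S_0},r(q))\},
\end{equation}
where the normal regime $P_N$ is known and the stress regime $P_S$ lies in a Wasserstein ball whose radius depends on its weight. Such a set need not be convex. They obtain the rate $1/\sqrt T$ for a Mean-CVaR problem. For a strongly convex Mean-Variance problem they obtain $1/T$, and an exponential rate when the objective is strongly concave in $q$. They also name tractability as one of the grounds for choosing $\calS$. We make this criterion quantitative for general smooth losses and every $\calS$.

Several lines of work give faster rates under particular structure. Saddle-point methods attain $1/T$, but need proximal steps over a convex ambiguity set \citep{Nem04}. \citet{Lan} accelerates the smooth part of a sum of a smooth and a nonsmooth function. \citet{ZS} and \citet{LZ} obtain the rates of smooth optimization when $J$ has finitely many smooth pieces, which corresponds to a finite $\calS$. \citet{Levy} and \citet{CH} treat divergence-based sets in a different model, which counts evaluations of individual losses. On the statistical side, \citet{DN} and \citet{Li} show that the growth of a divergence governs the sample complexity.

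The closest general results concern black-box optimization with a small set of gradients or a small domain. \citet{BGMM} bound the error through the sequential fat-shattering dimension of the domain paired with a fixed set of subgradients. \citet{Loginov} find the optimal exponents on the $\ell_1$ ball, and \citet{Gladin} adapts to gradients that lie near a fixed low-dimensional subspace. In \eqref{opt}, the gradients have no such fixed structure. Even when $\calS$ is a single distribution, they can fill a Euclidean ball as $x$ varies. A small ambiguity set only restricts the gradients available \emph{at one point}, and the main difficulty is to control how this family changes as the iterates move.

We make two contributions. In Section 2, we show that every ambiguity set is approximately a mixture of a dominated part and an unrestricted stress part, of weight $\theta(\calS)$. We then prove that $\theta(\calS)$ is exactly the constant in front of the optimal $1/\sqrt T$ rate. In Section 3, we show that the rates between $T^{-1/2}$ and $T^{-2}$ are determined by the Weyl numbers of $\calS$. The result is a two-sided inequality with universal constants that holds for every $\calS$, for the error over $\calS$ and its subsets. In Section 4, we compute these quantities for the sets \eqref{mix}. In Section 5, we conclude and discuss the scope of the results.

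\textbf{Notation:} A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\e_i$ is the $i$-th unit vector. Gradients are taken in $x$, and we often omit the argument $\xi$. The singular values of $M$ are $\sv_1(M)\ge\sv_2(M)\ge\cdots$, continued by zeros. The Kolmogorov widths of a bounded set $\calG\subset\Real^d$ are $d_n(\calG):=\min_V\sup_{g\in\calG}\dist(g,V)$, where $V$ runs over linear subspaces of dimension less than $n$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$ for large $n$.

\section{Hidden Stress Weight and the $1/\sqrt T$ Rate}

Let $\calS$ be any nonempty set of probability measures on a measurable space $\Xi$, and fix $G,L,R>0$. A \emph{domain} is a compact convex set $X\subset\Real^d$ with a given point $x_0\in X$ such that $\|x-x_0\|\le R$ on $X$. For example, the simplex with the equal-weighted portfolio $x_0$ is a domain with $R=1$. A \emph{loss} is a function $\ell:\Real^d\times\Xi\to\Real$ that is bounded and measurable in $\xi$, is convex in $x$ with $L$-Lipschitz gradient, and satisfies $\|\nabla\ell\|\le G$ on $X\times\Xi$. We write $x^*$ for a minimizer in \eqref{opt}, and $J^*=J(x^*)$.

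\begin{definition}
A worst-case oracle with tolerance $\eta>0$ answers a query $x\in X$ with
\[
P\in\calS,\qquad F=\E_P\,\ell(x),\qquad g=\E_P\nabla\ell(x),\qquad\text{where }F\ge J(x)-\eta .
\]
A method is a deterministic procedure that knows everything except $\ell$. It fixes $\eta>0$, as small as it likes, makes at most $T$ queries, and returns $\hat x\in X$. The optimal error is
\[
\err_T(\calS):=\sup_{d,\,X,\,x_0}\ \inf_{\text{\rm methods}}\ \sup_{\ell,\ \text{\rm oracles}}\ \big(J(\hat x)-J^*\big).
\]
\end{definition}

The tolerance is needed because a worst case may not exist. Our algorithms use only $F$ and $g$. Two quantities attached to $\calS$ will describe the optimal error.

\begin{definition}
The hidden stress weight and the Weyl numbers of $\calS$ are
\[
\theta(\calS):=\sup_{A_k\downarrow\emptyset}\ \lim_{k\to\infty}\ \sup_{P\in\calS}P(A_k),
\qquad
w_n(\calS):=\sup_a\ d_n\big(\{\E_Pa:P\in\calS\}\big).
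\]
The first supremum is over decreasing sequences of events with empty intersection. The second is over all $d$ and all measurable $a:\Xi\to\Real^d$ with $\|a(\xi)\|\le1$.
\end{definition}

We drop the argument $\calS$ when it is clear. The numbers $1=w_1\ge w_2\ge\cdots$ are the Weyl numbers, in the sense of \citet{Pietsch}, of the operator $f\mapsto(\E_Pf)_{P\in\calS}$ with supremum norms on both sides. Part i.\ of the next lemma explains the name of $\theta$. Every $P\in\calS$ is the sum of a part dominated by one finite measure and a remainder of mass at most about $\theta$, and no smaller mass will do.

\begin{lemma}\label{split}
The following statements hold for every $\calS$.
\begin{enumerate}[label=\roman*.]
\item $\theta=\inf_\nu\sup_{P\in\calS}(P-\nu)^+(\Xi)$, where $\nu$ runs over finite measures.
\item Let $\theta>0$, $n\ge1$ and $\zeta>0$. There are $P_1,\dots,P_n\in\calS$, measurable functions $\phi_1,\dots,\phi_n$ with $\sum_j|\phi_j|\le1$, and a positive number $\vartheta\ge\theta-\zeta$, such that
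\begin{equation}\label{phi}
\E_{P_i}\phi_j=\vartheta\,\mathbf 1_{i=j},\qquad
\sup_{P\in\calS}\E_P\sum_jt_j\phi_j\le\vartheta\max_jt_j+\zeta\quad\text{for all }t\in[0,2]^n .
\end{equation}
\item $w_n\to\theta$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

The main result of this section is the following. Its proof, and that of the lemma, are in the next subsection.

\begin{Theorem}\label{exact}
For every ambiguity set $\calS$,
\[
\lim_{T\to\infty}\sqrt T\,\err_T(\calS)=\theta(\calS)\,GR .
\]
Moreover, $\err_T(\calS)\ge\theta(\calS)\,GR/\sqrt{T+1}$ for every $T$. \qed
\end{Theorem}

The optimal error for arbitrary $G$-Lipschitz convex functions is $GR/\sqrt{T+1}$ \citep{DT}. Thus $\theta$ is the fraction of this error that $\calS$ forces on us.

The coherent risk measure $Y\mapsto\sup_{P\in\calS}\E_PY$ has the \emph{Lebesgue property} if it is continuous along uniformly bounded, pointwise convergent sequences $Y_k\to Y$; see \citet{JST}. This is equivalent to $\theta=0$. For one direction take $Y_k=\mathbf 1_{A_k}$, and for the other take $A_k=\{\sup_{j\ge k}|Y_j-Y|>\zeta\}$. Therefore \emph{the rate $1/\sqrt T$ can be improved if and only if the risk measure has the Lebesgue property.}

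The limit is attained by Algorithm \ref{algo1}, which we state after rescaling so that $G=R=1$. It runs the online Newton step of \citet{HAK}, but keeps its queries close to an anchor $y_k$ that rarely changes. As in bundle methods, a step is called serious if it moves the anchor, and null otherwise. We write $\|u\|_H^2=u'Hu$.

\begin{algorithm}[ht]
\caption{Anchored Newton Steps}\label{algo1}
\begin{algorithmic}[1]
\State \textbf{Initialize:} Choose an integer $N$ and $\bar\theta>\theta$. Set $\tau=N^{-1/20}$, $\eta=N^{-3/5}$, $\lambda=N^{-2/3}$ and $h=1/(\bar\theta\sqrt N)$.
\State Run $N_0=\lceil N^{9/10}\rceil$ steps of projected subgradient descent from $x_0$, with step size $N_0^{-1/2}$. Let $y_0$ be the average of the queries.
\State Query $y_0$, obtaining $F$. Set $v_k=F+\eta-k\eta$ for all $k\ge0$.
\State Set $k=0$, $z=x_0$, $H=I$.
\While{fewer than $N$ null steps have been made}
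\State Query $x=\tau z+(1-\tau)y_k$, obtaining $F$ and $g$.
\State If $F\le v_{k+2}$ (serious step), set $y_{k+1}\leftarrow x$ and $k\leftarrow k+1$.
\State Otherwise (null step), set $H\leftarrow H+\lambda gg'$, and then replace $z$ by the $\|\cdot\|_H$-projection of $z-hH^{-1}g$ onto $X$.
\EndWhile
\State \textbf{Return} $y_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Proofs of Results}

We begin with two elementary estimates for widths. For a vector $v$, a number $u>0$ and an integer $k\ge n$,
\begin{equation}\label{simplex}
d_n\big(\{v+u\e_i:i\le k\}\big)\ge u\sqrt{1-n/k}.
\end{equation}
Indeed, after adjoining $v$, the approximating subspace $V$ has dimension at most $n$, so $\sum_{i\le k}\dist(\e_i,V)^2\ge k-n$.

Next, let $\nu$ be a finite measure and $\|a\|\le1$. The operator $f\mapsto\int af\,d\nu$ on $L^2(\nu)$ has squared Hilbert--Schmidt norm at most $\nu(\Xi)$, so its $n$-th singular value is at most $\sqrt{\nu(\Xi)/n}$. Hence there is a subspace $V$ of dimension less than $n$ such that, for every probability measure $P$ and every $f\ge0$ with $f\nu\le P$,
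\begin{equation}\label{HS}
\dist(\E_Pa,V)\le\sqrt{\nu(\Xi)/n}\ \|f\|_{L^2(\nu)}+(P-f\nu)(\Xi).
\end{equation}

\subsubsection{Proof of Lemma \ref{split}}

\begin{proof}
i. We use the disjointification argument of \citet{KP}. Denote the infimum by $\theta_0$. Since $P(A_k)\le\nu(A_k)+(P-\nu)^+(\Xi)$, we have $\theta\le\theta_0$. Suppose that $\theta_0>0$. By the definition of $\theta_0$, we can recursively choose $Q_i\in\calS$ and events $B_i$ with
\[
Q_i(B_i)-2^i\sum_{j<i}Q_j(B_i)\ge(1-2^{-i})\theta_0 .
\]
Then $Q_j(B_i)\le2^{-i}$ for $j<i$. The events $E_i=B_i\setminus\bigcup_{j>i}B_j$ are disjoint and satisfy $Q_i(E_i)\ge\theta_0-2^{1-i}$. The events $A_k=\bigcup_{i>k}E_i$ decrease to $\emptyset$ and satisfy $\sup_PP(A_k)\ge\theta_0$. Hence $\theta=\theta_0$, and $\sup_PP(A_k)\to\theta$.

ii. Let $P_i=Q_{k+i}$ and $\Pi_{ij}=P_i(E_{k+j})$ for $i,j\le n$, and let $k\to\infty$. The diagonal entries of $\Pi$ are at least $\theta-o(1)$, and its row sums are at most $\theta+o(1)$. So $\Pi\to\theta I$. The functions $\psi_j=\theta\sum_l(\Pi^{-1})_{lj}\mathbf 1_{E_{k+l}}$ satisfy $\E_{P_i}\psi_j=\theta\mathbf 1_{i=j}$, and $\psi_j-\mathbf 1_{E_{k+j}}\to0$ uniformly. Put $c=\sup_\xi\sum_j|\psi_j(\xi)|$, which tends to $1$, and let $\phi_j=\psi_j/c$ and $\vartheta=\theta/c$. Since
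\[
\E_P\sum_jt_j\mathbf 1_{E_{k+j}}\le P(A_k)\max_jt_j\qquad\text{for }t\in[0,2]^n,
\]
all the claims hold for large $k$.

iii. Apply \eqref{HS} with $f\nu=P\wedge\nu$. Then $f\le1$, so $\|f\|_{L^2(\nu)}\le1$, and part i.\ gives $\lim w_n\le\theta$. If $\theta>0$, apply part ii.\ with $k$ functions, and take $a=(\phi_1,\dots,\phi_k)$. By \eqref{simplex}, $w_n\ge(\theta-\zeta)\sqrt{1-n/k}$. Now let $k\to\infty$ and $\zeta\to0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{exact}}

\begin{proof}
Rescaling $x$ and $\ell$, we assume that $G=R=1$.

\textbf{Lower bound.} We embed the resisting oracle of \citet{NY} in \eqref{opt}. We may assume that $\theta>0$. Let $n=T+1$, let $X$ be the unit ball of $\Real^{2n}$, and fix a method with tolerance $\eta$. Apply Lemma \ref{split} ii.\ with $\zeta\le\eta$. For orthonormal $u_1,\dots,u_n$, define the loss
\[
\ell(x,\xi)=\sum_{j\le n}\phi_j(\xi)\,(1+u_j'x).
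\]
By \eqref{phi}, the oracle may answer $x$ with $P_j$, $\vartheta(1+u_j'x)$ and $\vartheta u_j$, where $j$ is the smallest maximizer of $u_j'x$.

Denote the queries by $x_1,\dots,x_T$ and the output by $x_n$. Once $x_t$ is known, choose $u_t$ orthogonal to $x_1,\dots,x_t$ and $u_1,\dots,u_{t-1}$. Then $u_j'x_t=0$ for all $j\ge t$. The answer to $x_t$ therefore has index at most $t$, and does not depend on later choices. Finally, $J(x_n)\ge\E_{P_n}\ell(x_n)=\vartheta$, while $J(-\sum_ju_j/\sqrt n)\le\vartheta(1-n^{-1/2})+\zeta$. The error is at least $\vartheta/\sqrt n-\zeta$, and $\zeta$ is arbitrarily small.

\textbf{Upper bound.} We analyze Algorithm \ref{algo1} as $N\to\infty$. All asymptotic terms are uniform in $d$, $X$, $\ell$ and the oracle. The usual bound for subgradient descent gives $J(y_0)-J^*\le N^{-9/20}+\eta$. By construction, $J^*\le J(y_k)\le v_k$ for every anchor. Hence the number $K$ of serious steps is at most $N^{3/20}+2$, and the algorithm makes $N+O(N^{9/10})$ calls.

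Index the null steps by $t=1,\dots,N$. At such a step, the affine function $l(u)=F_t+g_t'(u-x_t)$ lies below $J$. With $y_k$ the current anchor,
\[
\tau\, l(z_t)=F_t-(1-\tau)\,l(y_k)\ge v_k-2\eta-(1-\tau)v_k .
\]
Therefore
\[
m_t:=g_t'(z_t-x^*)=l(z_t)-l(x^*)\ge m:=v_K-J^*-2\eta/\tau .
\]
Since $\eta/\tau=N^{-11/20}$, it suffices to show that $m\le(\bar\theta+o(1))/\sqrt N$. We may assume that $m>0$, so that $0<m_t\le2$. Let $H_t$ be the matrix after $t$ null steps. The projection step gives
\[
\|z_{t+1}-x^*\|_{H_t}^2\le\|z_t-x^*\|_{H_{t-1}}^2+\lambda m_t^2-2hm_t+h^2g_t'H_t^{-1}g_t .
\]
Also, $\lambda g_t'H_t^{-1}g_t=1-\det H_{t-1}/\det H_t\le\log(\det H_t/\det H_{t-1})$. Since $\lambda=o(h)$, summing over $t$ gives, for large $N$,
\begin{equation}\label{ons}
2(h-\lambda)Nm\le1+h^2\lambda^{-1}\log\det H_N .
\end{equation}

Let $n=\lceil N^{1/10}\rceil$. For each anchor $y_k$, take a subspace of dimension less than $n$ that is within distance $w_n$ of all the vectors $\E_P\nabla\ell(y_k)$, $P\in\calS$. The sum $V$ of these subspaces has dimension $O(N^{1/4})$. Each $x_t$ is within $2\tau$ of an anchor, so Lemma \ref{split} iii.\ gives $\dist(g_t,V)\le w_n+2L\tau=\theta+o(1)$. Apply Fischer's determinant inequality to the decomposition $V\oplus V^\perp$, and use $\log\det(I+A)\le\tr A$ on $V^\perp$. We get
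\[
\lambda^{-1}\log\det H_N\le\lambda^{-1}\dim V\cdot\log(1+\lambda N)+\sum_t\dist(g_t,V)^2\le(\theta^2+o(1))N,
\]
because the first term is $O(N^{11/12}\log N)$. The right side of \eqref{ons} is thus at most $2+o(1)$, which gives the required bound on $m$. To finish, take $N=T-O(T^{9/10})$ and let $\bar\theta\downarrow\theta$.
\end{proof}

\section{Weyl Numbers and Faster Rates}

When $\theta=0$, Theorem \ref{exact} does not identify the rate. In this section, we show that the speed at which $w_n$ tends to zero does. In practice an ambiguity set is often narrowed by further information, such as moment conditions or a smaller radius function. We therefore ask for a rate that holds for $\calS$ and for every narrowing of it, and define
\[
\Err_T(\calS):=\sup_{\emptyset\ne\calS_0\subset\calS}\err_T(\calS_0)\ \ge\ \err_T(\calS).
\]

\begin{Theorem}\label{main}
There are universal constants $c,C>0$ such that, for every $\calS$ and every $T\ge1$,
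\begin{equation}\label{twosided}
c\left(\frac{GR\,w_{16T}}{\sqrt T}+\frac{GR\wedge LR^2}{T^2}\right)\le\Err_T(\calS)\le C\,\frac{GR\vee LR^2}{T^2}\,\max_{n\le T}n^{3/2}w_n ,
\end{equation}
and, for every $s\in[0,3/2]$,
\begin{equation}\label{carl}
c\,(GR\wedge LR^2)\le\frac{\max_{t\le T}\,t^{s+1/2}\Err_t(\calS)}{\max_{n\le T}\,n^{s}\,w_n(\calS)}\le C\,(GR\vee LR^2).
\end{equation}
In particular, if $w_n\asymp n^{-s}$ for some $s\ge0$, then $\Err_T(\calS)\asymp T^{-\min\{2,\,s+1/2\}}$. \qed
\end{Theorem}

No convexity of $\calS$ and no regularity of the sequence $w_n$ is assumed in \eqref{carl}. For $s\le3/2$, it shows that the rate $O(T^{-s-1/2})$ is attainable if and only if $w_n=O(n^{-s})$. For instance, robustness costs only a constant factor over the $T^{-2}$ rate of a single known model exactly when $w_n=O(n^{-3/2})$.

The upper bound is a special case of the next theorem, which can also use additional knowledge about the loss.

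\begin{Theorem}\label{upper}
Let $\alpha>1/2$ and $\beta>1$. Let $\delta_n$ be known numbers such that $d_n(\{\E_P\nabla\ell(y):P\in\calS\})\le\delta_n$ for all $y\in X$; the choice $\delta_n=Gw_n$ is always valid. Define
\[
U(T):=\frac{R}{T^{\alpha+1/2}}\max_{n\le T}n^\alpha\delta_n+\frac{LR^2}{T^2}\max_{n\le T}n^\beta w_n .
\]
Repeated runs of Algorithm \ref{algo2}, with at most $T$ calls in total, give a point with error at most $C_{\alpha,\beta}\,U(T)$. \qed
\end{Theorem}

Algorithm \ref{algo2} changes both parts of Algorithm \ref{algo1}. First, the Newton step is replaced by a cutting-plane step. For $Q\succ0$, let
\[
\Phi(z,Q):=\frac12\left(\frac{\|z-x_0\|^2+\tr Q}{\sigma^2}-\log\det\frac{Q}{\sigma^2}-d\right),
\]
the Kullback--Leibler divergence of the normal law $\mathcal N(z,Q)$ from $\mathcal N(x_0,\sigma^2I)$. Given stored cuts $(z_i,g_i)$, we solve
\begin{equation}\label{center}
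\min\Big\{\Phi(z,Q):\ z\in X,\ Q\succ0,\ \ \sqrt{g_i'Qg_i}\le g_i'(z_i-z)\text{ for all }i\Big\}.
\end{equation}
This is a strictly convex and coercive program in $(z,Q^{1/2})$, so it has a unique solution whenever it is feasible. It is a regularized form of the inscribed ellipsoid method of \citet{TKE}, with an objective like that of confidence-weighted learning \citep{CDP}.

Second, the query is pulled toward past anchors at all dyadic time scales. Let
\[
[k]_j:=2^j\lfloor k/2^j\rfloor,\qquad \omega_j:=c_0\,2^{-j}(j+1)^{-2},\qquad j\ge0,
\]
where $c_0\in(0,1)$ makes $\sum_j\omega_j=1$. Pulling toward one anchor is a device of \citet{AZ} and \citet{LZ}. The use of all scales is what controls the movement of the family of gradients.

\begin{algorithm}[ht]
\caption{Gaussian Cutting Planes with Dyadic Anchors}\label{algo2}
\begin{algorithmic}[1]
\State \textbf{Initialize:} Choose $y_0\in X$, an integer $N$ and a target $\Delta>0$. Set $\sigma^2=10R^2/N$ and $\eta=\Delta/(10N)$. The oracle tolerance is at most $\eta$.
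\State Query $y_0$, obtaining $F$. Set $v_k=F+\eta-k\eta$ for all $k\ge0$. Set $k=0$.
\While{fewer than $N$ cuts are stored and \eqref{center} is feasible}
\State Let $(z,Q)$ solve \eqref{center}.
\State Query $x=\big(z+N\sum_{j\ge0}\omega_j\,y_{[k]_j}\big)/(N+1)$, obtaining $F$ and $g$.
\State If $F\le v_{k+2}$ (serious step), set $y_{k+1}\leftarrow x$ and $k\leftarrow k+1$.
\State Otherwise (null step), store the cut $(z,g)$.
\EndWhile
\State \textbf{Return} $y_k$.
\end{algorithmic}
\end{algorithm}

The lower bound comes from the following proposition, which uses only affine losses.

\begin{Proposition}\label{lower}
Let $a:\Xi\to\Real^d$ be bounded and measurable, let $R_0>0$, and suppose that $d_{16T}(\{\E_Pa:P\in\calS\})>w>0$. There is a finite set $\calS_0\subset\calS$, and an average $\bar g$ of vectors $\E_Pa$, with the following property. For every method making $T$ queries anywhere in $\Real^d$, there are $\bar x$ with $\|\bar x\|\le R_0$, a loss
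\[
\ell(x,\xi)=(a(\xi)-\bar g)'(x-\bar x)+\text{\rm const},
\]
and an exact oracle for $\calS_0$, such that $\bar x$ minimizes $J$ and $J(\hat x)-J(\bar x)\ge wR_0/(400\sqrt T)$. \qed
\end{Proposition}

Finally, let $0<\mu\le L\wedge G/(2R)$, and define $\Err^\mu_T$ by restricting to losses that are $\mu$-strongly convex in $x$. The ceiling at $T^{-2}$ then disappears.

\begin{Theorem}\label{strong}
For every $\calS$ and all large $T$, we have $\Err_T^\mu(\calS)\ge c\,G^2w_{16T}^2/(\mu T)$ with a universal $c>0$. If $w_n\asymp n^{-s}$ for some $s\ge0$, then $\Err_T^\mu(\calS)\asymp T^{-1-2s}$. \qed
\end{Theorem}

In particular, $\Err^\mu_T$ can decay exponentially only if the Weyl numbers do.

\subsection{Proofs of Results}

\subsubsection{Proof of Theorem \ref{upper}}

For a matrix $M$, define $\Lambda(M):=\sum_i\log(1+\sv_i(M))$. By Rotfel'd's inequality (Theorem \ref{rot} in the Appendix), $\Lambda$ is subadditive. Comparison with an integral gives
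\begin{equation}\label{logsum}
\sum_{k\ge1}\log(1+uk^{-\gamma})\le u^{1/\gamma}\int_0^\infty\log(1+t^{-\gamma})\,dt=C_\gamma u^{1/\gamma},\qquad u\ge0,\ \gamma>1 .
\end{equation}
We need three lemmas. The first says that a long sequence of valid cuts must have large $\Lambda$.

\begin{lemma}\label{cuts}
For $t=1,\dots,N$, let $z_t$ be given by \eqref{center} with the cuts $(z_i,g_i)_{i<t}$, and suppose that $m_t:=g_t'(z_t-x^*)>0$. Then \eqref{center} is feasible with all $N$ cuts, and the matrix $M$ with columns $\sigma g_t/m_t$ satisfies
\[
N\log\frac98\le\frac{R^2}{2\sigma^2}+\Lambda(M).
\]
\end{lemma}

\begin{proof}
Let $Q^*=\sigma^2(I+MM')^{-1}$. Then $g_t'Q^*g_t\le m_t^2$, so $(x^*,Q^*)$ is feasible. Since $Q^*\preceq\sigma^2I$,
\[
\Phi(x^*,Q^*)\le\frac{R^2}{2\sigma^2}+\frac12\log\det(I+MM')\le\frac{R^2}{2\sigma^2}+\Lambda(M).
\]
The value of \eqref{center} with no cuts is $0$. It remains to show that each cut raises it by at least $\log(9/8)$. We adapt the classical argument for inscribed ellipsoids. We may take $\sigma=1$ and $x_0=0$.

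Let $(z,Q)$ and $(\tilde z,\tilde Q)$ be the solutions before and after a cut, with values $\Phi$ and $\tilde\Phi$. Write $Q=AA'$ and $\tilde Q=AY^2A'$ with $Y$ symmetric and positive definite. Let $\lambda$ be the smallest eigenvalue of $Y$, and put $h=A^{-1}(\tilde z-z)$ and $\bar z=(z+\tilde z)/2$. For an old cut $(z_i,g_i)$, let $p=A'g_i$ and $b=g_i'(z_i-\bar z)$. Feasibility of the two solutions reads
\[
\|p\|\le b+p'h/2,\qquad\|Yp\|\le b-p'h/2 .
\]
Adding these inequalities gives $\|(I+Y)p/2\|\le b$, and multiplying them gives $p'Yp+(p'h)^2/4\le b^2$. So $\bar z$ satisfies the old cuts together with either of
\[
Q_1=A\Big(\frac{I+Y}2\Big)^2A',\qquad Q_2=A\Big(Y+\frac{hh'}4\Big)A' .
\]
Both $((I+Y)/2)^2$ and $Y$ are at most $(I+Y^2)/2$ in the semidefinite order. Also, $\|\bar z\|^2+\|Ah\|^2/4=(\|z\|^2+\|\tilde z\|^2)/2$. Hence, in both cases, $\|\bar z\|^2+\tr Q_i$ is at most the average of $\|z\|^2+\tr Q$ and $\|\tilde z\|^2+\tr\tilde Q$. Comparing determinants, we obtain
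\begin{align*}
\Phi\le\Phi(\bar z,Q_1)&\le\frac{\Phi+\tilde\Phi}2-\frac12\log\frac{(1+\lambda)^2}{4\lambda},\\
\Phi\le\Phi(\bar z,Q_2)&\le\frac{\Phi+\tilde\Phi}2-\frac12\log\Big(1+\frac{h'Y^{-1}h}4\Big).
\end{align*}
For the new cut $(z,g)$, we have $p=A'g\ne0$ and $\|Yp\|\le-p'h\le\|Yp\|\,\|Y^{-1}h\|$. Thus $\|Y^{-1}h\|\ge1$, and so $h'Y^{-1}h\ge\lambda$. If $\lambda\le1/2$, the first inequality gives $\tilde\Phi-\Phi\ge\log(9/8)$. If $\lambda\ge1/2$, the second does.
\end{proof}

The Weyl numbers concern vector fields that are small uniformly in $\xi$. Our gradient increments will only be small in mean square, and only under the distributions that the oracle returns. The second lemma shows that this suffices. Its middle step is a special case of the eigenvalue inequality of \citet{Pietsch}, which we prove directly.

\begin{lemma}\label{block}
Let $\beta>1$, and suppose that $w_i\le Wi^{-\beta}$ for $i\le n$. Let $P_1,\dots,P_n\in\calS$, let $c_1,\dots,c_n>0$, and let $b:\Xi\to\Real^d$ be bounded and measurable. The matrix $M$ with columns $c_t\E_{P_t}b$ satisfies
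\[
\Lambda(M)\le C_\beta\,(WB)^{1/(1+\beta)},\qquad\text{where }B:=\sum_tc_t^2\,\E_{P_t}\|b\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu=\sum_tc_t^2P_t$, $p_t=dP_t/d\nu$ and $\phi_t=c_t^2p_t$. We choose versions with $\phi_t\ge0$ and $\sum_t\phi_t=1$ everywhere. Then $M=\mathcal B\mathcal C$, where $\mathcal C:\Real^n\to L^2(\nu)$ maps $\e_t$ to $c_tp_t$, and $\mathcal Bf=\int bf\,d\nu$. The squared Hilbert--Schmidt norm of $\mathcal B$ is $B$, so $\sv_k(\mathcal B)\le\sqrt{B/k}$. Put $\Pi_{tu}=\E_{P_t}\phi_u$. Since $(\mathcal C^*\mathcal C)_{tu}=c_t\Pi_{tu}c_u^{-1}$, the matrix $\Pi$ is diagonalizable, with eigenvalues $\lambda_k=\sv_k(\mathcal C)^2$.

Fix $k\le n$. Take an $n\times k$ matrix whose columns are a basis of the span of the first $k$ eigenvectors of $\Pi$, and call its rows $h_1',\dots,h_n'$. This span is invariant under $\Pi$. Hence $\sum_u\Pi_{tu}h_u=\Gamma h_t$ for a $k\times k$ matrix $\Gamma$ with $\det\Gamma=\lambda_1\cdots\lambda_k$. As in \citet{KW}, let the probability vector $\pi$ maximize $\det\sum_t\pi_th_th_t'$, and change the basis so that $\sum_t\pi_th_th_t'=I$. Differentiating in the direction $\e_t-\pi$ gives $\|h_t\|^2\le k$ for all $t$.

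The field $a=k^{-1/2}\sum_u\phi_uh_u$ therefore has $\|a\|\le1$, and $\E_{P_t}a=k^{-1/2}\Gamma h_t$. For $i\le k$, let $V$ be a subspace of dimension less than $i$ that is within $w_i$ of these vectors. By the Eckart--Young theorem,
\[
\sum_{j\ge i}\sv_j(\Gamma)^2\le\sum_t\pi_t\dist(\Gamma h_t,V)^2\le kw_i^2 .
\]
Taking $i=\lceil j/2\rceil$ gives $\sv_j(\Gamma)\le W\sqrt k\,(2/j)^{\beta+1/2}$ for $j\le k$. Using $k!\ge(k/e)^k$, we get
\[
\lambda_k\le(\det\Gamma)^{1/k}\le(2e)^{\beta+1/2}\,Wk^{-\beta}.
\]
Consequently, $\sv_{2k}(M)\le\sv_{2k-1}(M)\le\sv_k(\mathcal B)\sv_k(\mathcal C)\le C_\beta\sqrt{WB}\,k^{-(1+\beta)/2}$. The claim follows from \eqref{logsum}.
\end{proof}

\begin{lemma}\label{stage}
For every $\kappa\ge1$ there is $C_1=C_1(\alpha,\beta,\kappa)\ge1$ with the following property. If $\Delta\ge C_1U(N)$ and $J(y_0)-J^*\le\kappa\Delta$, then Algorithm \ref{algo2} makes at most $13\kappa N$ calls, and returns a point with error at most $\Delta$.
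\end{lemma}

\begin{proof}
As before, $J^*\le J(y_k)\le v_k$ for every anchor. So the number of serious steps satisfies $K\le10\kappa N+1\le11\kappa N$, which bounds the number of calls. Suppose, for a contradiction, that $v_K-J^*>\Delta$.

\textbf{Step 1: the cuts have large margins.} Consider a null step with anchor index $k$ and answer $(P,F,g)$, and let $l(u)=F+g'(u-x)$. Put
\[
D_j:=\frac1{2L}\,\E_P\big\|\nabla\ell(y_{[k]_j})-\nabla\ell(x)\big\|^2 .
\]
By Theorem \ref{coco} in the Appendix, and since $k-[k]_j\le2^j-1$,
\[
l(y_{[k]_j})\le\E_P\,\ell(y_{[k]_j})-D_j\le v_{k+2}+(2^j+1)\eta-D_j .
\]
We also have $l(z)=(N+1)F-N\sum_j\omega_j\,l(y_{[k]_j})$, together with $F>v_{k+2}$, $l(x^*)\le J^*$ and $\sum_j\omega_j(2^j+1)\le3$. Therefore
\[
g'(z-x^*)\ge v_k-J^*-(3N+2)\eta+N\sum_j\omega_jD_j\ge\frac\Delta2+N\sum_j\omega_jD_j .
\]
In particular, all margins are positive. By Lemma \ref{cuts}, the program \eqref{center} stays feasible, so the algorithm makes $N$ null steps. Index them by $t$, with anchor indices $k_t$, margins $m_t$, and $c_t:=\sigma/m_t$. The last display and the inequality $(u+v)^2\ge4uv$ give
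\begin{equation}\label{margin}
c_t\le\frac{2\sigma}\Delta,\qquad
c_t^2\,\E_{P_t}\big\|\nabla\ell(y_{[k_t]_j})-\nabla\ell(x_t)\big\|^2\le\frac{10LR^2}{\Delta N^2\omega_j}\quad(j\ge0).
\end{equation}
By Lemma \ref{cuts}, the matrix $M$ with columns $c_tg_t$ satisfies
\begin{equation}\label{big}
\Lambda(M)\ge N\log(9/8)-N/20>N/20 .
\end{equation}

\textbf{Step 2: decomposition by time scale.} Let $u_{t,0}=x_t$, and let $u_{t,j}=y_{[k_t]_{j-1}}$ for $j\ge1$. Then $u_{t,j}=y_0$ for large $j$. Hence $M=M_*+\sum_{j\ge0}M_j$, with finitely many nonzero terms, where $M_*$ and $M_j$ have the columns
\[
c_t\,\E_{P_t}\nabla\ell(y_0)\qquad\text{and}\qquad c_t\,\E_{P_t}b_{t,j},\quad b_{t,j}:=\nabla\ell(u_{t,j})-\nabla\ell(u_{t,j+1}).
\]
Let $W_*=\max_{n\le N}n^\alpha\delta_n$ and $W=\max_{n\le N}n^\beta w_n$. Below, $C$ denotes constants that depend only on $\alpha$, $\beta$ and $\kappa$.

By \eqref{margin} and the Eckart--Young theorem, $\sum_{j\ge i}\sv_j(M_*)^2\le40R^2\delta_i^2/\Delta^2$. So $\sv_{2i}(M_*)\le\sv_{2i-1}(M_*)\le7RW_*\,i^{-\alpha-1/2}/\Delta$ for $i\le N$, and \eqref{logsum} gives
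\begin{equation}\label{Mstar}
\Lambda(M_*)\le CN\left(\frac{RW_*}{\Delta N^{\alpha+1/2}}\right)^{2/(2\alpha+1)} .
\end{equation}

\textbf{Step 3: the increments.} Group the columns of $M_j$ into blocks on which the field $b_{t,j}$ does not depend on $t$. For $j=0$, use $N$ singletons. For $j\ge1$, group by the value of $\lfloor k_t/2^{j-1}\rfloor$, which determines both $u_{t,j}$ and $u_{t,j+1}$. The block with value $0$ vanishes, so there are at most $K/2^{j-1}$ nonzero blocks. In both cases, their number is at most $n_j:=22\kappa N2^{-j}$. By \eqref{margin}, the triangle inequality and the monotonicity of $\omega_j$,
\[
\sum_tc_t^2\,\E_{P_t}\|b_{t,j}\|^2\le\frac{40LR^2}{\Delta N\omega_j}.
\]
Apply Lemma \ref{block} to each block, and combine the blocks by subadditivity and H\"older's inequality. This gives
\begin{align*}
\Lambda(M_j)&\le C\,n_j^{\beta/(1+\beta)}\left(\frac{WLR^2}{\Delta N\omega_j}\right)^{1/(1+\beta)}\\
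&\le CN\left(\frac{WLR^2}{\Delta N^2}\right)^{1/(1+\beta)}\Big(2^{-j(\beta-1)}(j+1)^2\Big)^{1/(1+\beta)} .
\end{align*}
Since $\beta>1$, the last factor is summable over $j$. Together with \eqref{Mstar} and $\Delta\ge C_1U(N)$, we obtain
\[
\Lambda(M)\le CN\big(C_1^{-2/(2\alpha+1)}+C_1^{-1/(1+\beta)}\big).
\]
For large $C_1$, this contradicts \eqref{big}.
\end{proof}

We now complete the proof of Theorem \ref{upper}.

\begin{proof}
Let $\gamma=(\alpha+1/2)\vee2$ and $\kappa=2^\gamma$. The function $T^\gamma U(T)$ is nondecreasing, so $U(N)\le\kappa U(2N)$. By convexity, $J(x_0)-J^*\le R\delta_1\le U(1)$. For $i=0,1,\dots$, run Algorithm \ref{algo2} with $N=2^i$ and $\Delta=C_1U(2^i)$. The first run takes $y_0=x_0$, and each later run takes the previous output. By Lemma \ref{stage} and induction, run $i$ ends with error at most $C_1U(2^i)$, after at most $26\kappa2^i$ calls in total.

Stop at the largest $i$ with $26\kappa2^i\le T$, and fix the tolerance in advance as the smallest $\eta$ of these runs. Then $U(2^i)\le(52\kappa)^\gamma U(T)$. If there is no such $i$, return $x_0$ and use $U(1)\le(26\kappa)^\gamma U(T)$.
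\end{proof}

\subsubsection{Proof of Proposition \ref{lower}}

\begin{proof}
Let $n=16T$ and $\calG=\{\E_Pa:P\in\calS\}$. The affine hull of any $n-1$ points lies in a subspace of dimension less than $n$. So $\calG$ contains points whose distance from that hull is at least any given number below $d_n(\calG)$. Choose $g_i=\E_{P_i}a$, $i\le n$, spanning a simplex whose $(n-1)$-dimensional volume exceeds $w/d_n(\calG)$ times the supremum of such volumes. Each vertex is then at distance at least $w$ from the affine hull of the others, since otherwise replacing it would exceed the supremum.

Let $\calS_0=\{P_1,\dots,P_n\}$ and $\bar g=\frac1n\sum_ig_i$. The gradients $b_i$ of the barycentric coordinates of this simplex satisfy $\|b_i\|\le1/w$ and $b_i'(g_j-\bar g)=\mathbf 1_{i=j}-1/n$. Let $c_1,\dots,c_n$ be independent fair signs with average $\bar c$, and put
\[
\delta=\frac{wR_0}{\sqrt{8n}},\qquad\bar x=\delta\sum_ic_ib_i,\qquad\ell(x,\xi)=(a(\xi)-\bar g)'(x-\bar x)-\delta\bar c .
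\]
Then $\E\|\bar x\|^2\le R_0^2/8$, so $\|\bar x\|>R_0$ has probability at most $1/8$. Write $y_j(x)=(g_j-\bar g)'x/\delta$. We have $\sum_jy_j(x)=0$ and $\E_{P_j}\ell(x)=\delta(y_j(x)-c_j)$. Hence $J\ge-\delta\bar c$, with equality at $\bar x$.

We count the signs that the oracle reveals, in the manner of \citet{BGP}. At a query $x$, it scans the indices in decreasing order of $y_j(x)$, breaking ties by index. It uncovers their signs until it meets a $-1$ or exhausts the list. A maximizer of $y_j(x)-c_j$ is among the scanned indices, and the oracle returns the first one. Each call uncovers at most two new signs in conditional expectation. The output $\hat x$ is determined by the uncovered signs, and the other signs remain fair given these.

The numbers $u_j=y_j(\hat x)-c_j+\bar c$ sum to zero, and $J(\hat x)-J(\bar x)=\delta\max_ju_j$. Moreover,
\[
2\max_ju_j\ge\frac1n\sum_j|u_j|\ge Z:=\frac1n\sum_j\big(|y_j(\hat x)-c_j|\wedge1\big)-|\bar c| .
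\]
A term whose sign is still hidden has conditional mean at least $1/2$. Therefore $\E Z\ge\frac12(1-2T/n)-n^{-1/2}\ge3/16$. Since $Z\le1$, some choice of signs has both $\|\bar x\|\le R_0$ and $Z\ge1/16$. For this choice, the error is at least $\delta/32\ge wR_0/(400\sqrt T)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}

\begin{proof}
Weyl numbers do not increase on passing to a subset. So the upper bound in \eqref{twosided} is Theorem \ref{upper} with $\alpha=\beta=3/2$ and $\delta_n=Gw_n$.

For the lower bound, let $X$ be the ball of radius $R$ about $x_0=0$. Proposition \ref{lower}, with $R_0=R$ and fields of norm at most $G/2$, gives $\Err_T\ge GRw_{16T}/(800\sqrt T)$. The second term comes from losses that do not depend on $\xi$. We use Theorem \ref{nem} in the Appendix with smoothness constant $L\wedge G/(2R)$, for which the gradients on $X$ are at most $G$.

For $s\le3/2$ and $n\le t$, we have $t^{s-3/2}n^{3/2}\le n^s$. This gives the upper bound in \eqref{carl}. For $16\le n\le T$, take $t=\lfloor n/16\rfloor\ge n/32$. Then
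\[
t^{s+1/2}\Err_t\ge\frac{GR\,n^sw_n}{800\cdot32^{3/2}} .
\]
For $n<16$, use $n^sw_n\le64$ and $\Err_1\ge c\,(GR\wedge LR^2)$. This proves \eqref{carl}, after decreasing $c$. The last statement follows from \eqref{twosided}.
\end{proof}

\subsubsection{Proof of Theorem \ref{strong}}

\begin{proof}
Apply Proposition \ref{lower} to a field of norm at most $G/4$, with $w$ close to $Gw_{16T}/4$ and $R_0=w/(400\mu\sqrt T)$. For large $T$, we have $R_0\le R$. Add the known function $\mu\|x\|^2/2$ to the loss. This gives an admissible strongly convex loss on the ball of radius $R$, and gives the method no new information. Comparing $\hat x$ with $\bar x$, the error is at least
\[
\frac{wR_0}{400\sqrt T}-\frac{\mu R_0^2}2=\frac{w^2}{2\cdot400^2\,\mu T}.
\]

For the upper bound, suppose that $\delta_n=O(n^{-s})$. Let $R_i=2^{-i}R$, and suppose that we know a point $x_i\in X$ within $R_i$ of $x^*$. Apply Theorem \ref{upper} to the domain $\{x\in X:\|x-x_i\|\le R_i\}$, with $\alpha=s+1$ and $\beta=3/2$. Since $w_n\le1$, the error after $T_i$ calls is $O(R_iT_i^{-s-1/2}+R_i^2T_i^{-1/2})$. This is at most $\mu R_i^2/8$ for some $T_i=O(4^{i/(1+2s)})$. By strong convexity, the output $x_{i+1}$ is then within $R_{i+1}$ of $x^*$. Summing over the rounds, error $O(4^{-i})$ costs $O(4^{i/(1+2s)})$ calls.
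\end{proof}

\section{Mixture Examples}

We return to the sets \eqref{mix}. Throughout, $0<\varepsilon<q_0\wedge(1-q_0)$, and the radius $r$ is continuous and positive on $[q_0-\varepsilon,q_0+\varepsilon]$. No concavity in $q$ is assumed.

\subsection{Wasserstein Balls}

\begin{Proposition}\label{wass}
If $\Xi=\Real^m$ and $\mathbb B$ is a Wasserstein ball of any order, then $\theta(\calS)=q_0+\varepsilon$. Hence $\sqrt T\err_T(\calS)\to(q_0+\varepsilon)GR$.
\end{Proposition}

\begin{proof}
The bound $P(A)\le P_N(A)+q_0+\varepsilon$ gives one inequality. For the other, take pairwise disjoint translates $E_1,E_2,\dots$ of a sufficiently fine lattice. Rounding $P_{S_0}$ to $E_i$ gives a member of $\mathbb B(P_{S_0},r(q_0+\varepsilon))$ that is concentrated on $E_i$. Now use $A_k=\bigcup_{i>k}E_i$.
\end{proof}

The Mean-CVaR criterion is covered as well. By the dual representation of CVaR,
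\[
\sup_{P\in\calS}\big(\E_P\ell+\rho\,{\rm CVaR}_p(\ell)\big)=(1+\rho)\sup_{Q\in\tilde\calS}\E_Q\ell,
\]
where $\tilde\calS$ consists of the measures $(P+\rho\tilde P)/(1+\rho)$, with $P\in\calS$ and $\tilde P\le P/(1-p)$ a probability measure. The largest value of $\tilde P(A)$ is $1\wedge P(A)/(1-p)$. So, with a worst-case oracle for $\tilde\calS$, the optimal error is asymptotic to
\[
\left(q_0+\varepsilon+\rho\min\Big\{1,\frac{q_0+\varepsilon}{1-p}\Big\}\right)\frac{GR}{\sqrt T}.
\]
Once the stress weight can reach $1-p$, the CVaR term contributes as much as an arbitrary Lipschitz convex function would.

A Wasserstein ball becomes cheaper if the loss depends regularly on a few risk factors.

\begin{Proposition}
Let $\Xi=[0,1]^m$, let $\mathbb B$ be a Wasserstein ball, and restrict to losses whose gradient is $G$-Lipschitz in $\xi$. Then $\Err_T\asymp T^{-1/2-1/m}$ for $m\ge3$, and $\Err^\mu_T\asymp T^{-1-2/m}$ for every $m\ge1$.
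\end{Proposition}

\begin{proof}
Taking the span of the gradients at the points of a grid shows that $\delta_n=O(n^{-1/m})$ is valid. Theorem \ref{upper} with $\alpha=1$ and $\beta=7/6$ gives error $O(T^{-1/2-1/m}+T^{-5/6})$.

For a small fixed $u>0$, the ball of radius $r(q_0)$ contains the mixture of $P_{S_0}$ with any point mass of weight $u$. Take $2n$ points $\xi_i$ at mutual distance at least $2h$, where $h\le1$ and $h\asymp n^{-1/m}$. The field $a(\xi)=\sum_i(h-\|\xi-\xi_i\|)^+\e_i$ is $1$-Lipschitz and has norm at most $1$. By \eqref{simplex}, $d_n(\{\E_Pa:P\in\calS\})\ge q_0uh/\sqrt2$. Proposition \ref{lower} gives the matching lower bound. The proof of Theorem \ref{strong}, with this field and these $\delta_n$, gives the second claim.
\end{proof}

\subsection{Divergence Balls and Scenario Catalogues}

\begin{Proposition}
Let $P_{S_0}$ be atomless, write $\E_0$ for expectation under it, and let $f=dP_S/dP_{S_0}$. For the sets \eqref{mix}, the Weyl numbers and the optimal errors have the following orders.
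\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Ball $\mathbb B(P_{S_0},r)$ & $w_n$ & $\Err_T$\\
\hline
$\E_0f\log f\le r$ & $1/\log n$ & $T^{-1/2}/\log T$\\
$\E_0f^k\le1+r$, \ $1<k<2$ & $n^{-(1-1/k)}$ & $T^{-(3/2-1/k)}$\\
$\E_0f^k\le1+r$, \ $k\ge2$; \ or \ $f\le1+r$ & $n^{-1/2}$ & $T^{-1}$\\
\hline
\end{tabular}
\end{center}
\end{Proposition}

\begin{proof}
The last column follows from the middle one by \eqref{twosided}. Adjoining $\E_{P_N}a$ to the approximating subspace shows that $w_{n+1}(\calS)\le w_n(\mathbb B)$, where $\mathbb B$ is the largest ball. For any $M>0$, \eqref{HS} with $\nu=P_{S_0}$ gives
\[
w_n(\mathbb B)\le\sup_f\Big(\sqrt{\E_0[f^2\mathbf 1_{f\le M}]/n}+\E_0[f\mathbf 1_{f>M}]\Big).
\]
In the first row, the right side is at most $\sqrt{M/n}+(r+1)/\log M$ for $M>1$, and we take $M=\sqrt n$. In the second, it is $O(\sqrt{M^{2-k}/n}+M^{1-k})$, and we take $M=n^{1/k}$. In the third, $\E_0f^2$ is bounded, and we let $M\to\infty$.

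For the lower bounds, fix $q=q_0$ and use \eqref{simplex} with $2n$ points. In the first two rows, partition $\Xi$ into $2n$ events $E_i$ of equal $P_{S_0}$-probability. Let $a=\e_i$ on $E_i$, and let $f_i=1-u+2nu\mathbf 1_{E_i}$. Then
\[
\E_0f_i\log f_i\le u\log(2n),\qquad\E_0f_i^k\le1+\frac{(1+2nu)^k}{2n}.
\]
For a small constant $c$ and large $n$, these densities are admissible with $u=c/\log n$ and $u=cn^{1/k-1}$, respectively. Hence $w_n\ge q_0u/\sqrt2$. In the third row, take independent fair signs $h_1,\dots,h_{2n}$ under $P_{S_0}$, and let $a=(h_1,\dots,h_{2n})/\sqrt{2n}$ and $f_i=1+ch_i$. This gives $w_n\ge q_0c/(2\sqrt n)$.
\end{proof}

Finally, every exponent between $1/2$ and $2$ occurs for a fixed ambiguity set, without passing to subsets. Consider a catalogue of distinct $P_N$-null scenarios $\xi_1,\xi_2,\ldots\in\Real^m$. Let $\calS$ consist of the mixtures of $P_N$ with a point mass at $\xi_i$ of weight $q_i=q_0i^{-s}$. The span of $\E_{P_N}a,a(\xi_1),\dots,a(\xi_{n-1})$ shows that $w_{n+1}\le q_n$. The functions $\phi_j=(q_n/q_j)\mathbf 1_{\{\xi_j\}}$, $j\le n$, satisfy \eqref{phi} with $\vartheta=q_n$ and $\zeta=0$. The proof of Theorem \ref{exact} then gives $\err_T\ge q_{T+1}GR/\sqrt{T+1}$. With Theorems \ref{main} and \ref{nem}, we conclude that $\err_T(\calS)\asymp T^{-\min\{2,\,s+1/2\}}$.

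\section{Conclusion}

We showed that one sequence, the Weyl numbers of the ambiguity set, governs the cost of robust optimization with a worst-case oracle. Its limit is the exact constant in the $1/\sqrt T$ rate, and its decay gives the faster rates. For the mixtures of Section 4, the rate is set by the type of ball around the stress regime, and does not depend on the shape of the radius function.

We briefly discuss the scope of these results. They are dimension-free, and concern the worst case over smooth convex losses. A particular loss may be easier, as in the exponential rate of \citet{SW}. The lower bounds are for deterministic methods that use the worst-case oracle, and only oracle calls are counted; a step of Algorithm \ref{algo2} costs much more arithmetic than a subgradient step. Theorem \ref{exact} and all the upper bounds apply to $\calS$ itself, whereas the lower bounds in terms of $w_n$ may use a finite subset of $\calS$. When $\theta=0$, a set with a curved boundary may be easier than its hardest subset. Determining the order of $\err_T(\calS)$ for every such set remains open.

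\section{Appendix}

\subsection{Some theorems used in Sections 3 and 4}

\begin{Theorem}[Rotfel'd's inequality; Theorem IV.2.14 in \citet{Bhatia}]\label{rot}
Let $f:[0,\infty)\to[0,\infty)$ be concave with $f(0)=0$. For matrices $A$ and $B$ of the same size,
\[
\sum_if(\sv_i(A+B))\le\sum_if(\sv_i(A))+\sum_if(\sv_i(B)).
\]
\end{Theorem}

The rectangular case follows from the square one by padding with zeros.

\begin{Theorem}[Theorem 2.1.5 in \citet{Nes}]\label{coco}
If $f:\Real^d\to\Real$ is convex with $L$-Lipschitz gradient, then for all $x$ and $y$,
\[
f(y)\ge f(x)+\nabla f(x)'(y-x)+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .
\]
\end{Theorem}

\begin{Theorem}[\citet{NY,Nem92}]\label{nem}
There is a universal $c>0$ with the following property. Let $T\ge1$ and $L,R>0$, and let $d$ be sufficiently large. For every deterministic method that makes $T$ evaluations of a function and its gradient, there is a convex quadratic on $\Real^d$, with $L$-Lipschitz gradient and a global minimizer of norm at most $R$, on which the error of the method is at least $cLR^2/T^2$.
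\end{Theorem}

\end{document}
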